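\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}

\title{Higher-Order Homomorphic Perturbations and the Exact Error\\
of Differentially Private Secure Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $K$ agents, any $T$ of which may collude, needs $K>MT$ to multiply $M$ secrets in one round with perfect privacy and accuracy. A smaller network can still offer differential privacy and an approximate product. The least mean-square error for this task has been known only for $K>(M-1)T$. We determine it for all $K>T$, all $M$ and every privacy level. The optimal relative error is the probability of at least $\lceil K/T\rceil$ successes in $M$ independent trials, where the success probability is the relative error of privately releasing one input. The upper bound uses perturbations that, like graph-homomorphic ones, cancel in the network centroid, and whose low-order products also cancel. The lower bound matches inputs to coalitions adaptively, through a sequence of orthogonal projections. The same arguments give the exact optimum over arbitrary nonlinear encoders and local computations, for every multilinear polynomial and hence for every function of independent bits.
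\end{abstract}

\section{Introduction and Related Works}
Suppose $M$ sources hold independent inputs $x_1,\dots,x_M$ and ask $K$ agents to evaluate a real function $f(x)$. In a one-round \emph{scheme}, source $\ell$ uses private randomness $\omega_\ell$ to prepare a share for each agent $k$. The agents compute locally, and their results are combined with fixed real weights:
\begin{align}
 s_{\ell k}&=\mathrm{Enc}_{\ell k}(x_\ell;\omega_\ell),\label{eq:share}\\
 \psi_k&=g_k(s_{1k},\dots,s_{Mk}),\\
 \widehat f&=\sum_{k=1}^K c_k\psi_k.\label{eq:combine}
\end{align}
We call $\widehat f$ the centroid, although the weights may be negative, and we call $\E(\widehat f-f(x))^2$ the error. Any $T$ agents may pool their shares, where $1\le T<K$. What they see must be $\epsilon$-differentially private for each input. The number of such coalitions needed to cover the network is
\begin{equation}
 m\triangleq\lceil K/T\rceil .
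\end{equation}

Differentially private secure multiplication~\cite{Devulapalli22,Cadambe23,Hu26} is the case
\begin{equation}\label{eq:product}
 f(x)=\prod_{\ell=1}^M x_\ell,\qquad s_{\ell k}=a_{\ell k}x_\ell+r_{\ell k},\qquad \psi_k=\prod_{\ell=1}^M s_{\ell k}.
\end{equation}
The inputs range over $\mathbb R$, with mean zero and variance $\eta$. The gains $a_{\ell k}$ are constants. The noise vector $(r_{\ell k})_k$ is independent of $x_\ell$, and its entries may be correlated in any way. We refer to~\eqref{eq:product} as a \emph{product scheme}.

The simplest product scheme gives all agents the same private version $x_\ell+v_\ell$ of each input. Geng and Viswanath~\cite{Geng16} showed that the least variance of an additive noise which ensures $\epsilon$-differential privacy at unit sensitivity is
\begin{equation}\label{eq:staircase}
 \sigma^2(\epsilon)=\frac{2^{-2/3}e^{-2\epsilon/3}(1+e^{-\epsilon})^{2/3}+e^{-\epsilon}}{(1-e^{-\epsilon})^2},
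\end{equation}
and that a symmetric distribution attains it. The best linear estimate of $x_\ell$ then has relative error
\begin{equation}\label{eq:theta}
 \theta\triangleq\frac{\sigma^2(\epsilon)}{\eta+\sigma^2(\epsilon)},
\end{equation}
and the product of these estimates has error $\eta^M(1-(1-\theta)^M)$. The question is how much of this loss can be removed by correlating the noise across agents more carefully. We prove that the infimum of the error over all private product schemes is
\begin{equation}\label{eq:main}
 \eta^M\sum_{n=m}^{M}\binom Mn\theta^n(1-\theta)^{M-n}
 =\eta^M\Pr\{\Bin(M,\theta)\ge m\}.
\end{equation}

\subsection{Related Works}
Over a finite field, Shamir's sharing~\cite{Shamir79} allows exact and perfectly private multiplication when $K>MT$~\cite{BGW88}. Barkol, Ishai and Weinreb~\cite{Barkol10} proved that this many agents are necessary. In cryptography, schemes of the form~\eqref{eq:share}--\eqref{eq:combine} are known as homomorphic secret sharing with additive reconstruction~\cite{Boyle18}. Real-valued sharing is studied in~\cite{Soleymani22}.

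The differentially private problem originates in~\cite{Devulapalli22}. Cadambe et al.~\cite{Cadambe23} solved it for $M=2$ by layering privacy noise and secret-sharing noise at different scales. Erasures and adversarial agents are treated in~\cite{Hu25}. The closest work is that of Hu and Cadambe~\cite{Hu26}, who consider general $M$. They determine the optimum for $(M-1)T<K\le MT$, which is the case $m=M$ of~\eqref{eq:main}. For $K=T+1$, they give upper and lower bounds that agree asymptotically in the high-privacy regime. To our knowledge, the optimum at a fixed $\epsilon$ has remained open throughout $T<K\le(M-1)T$. Theorem~\ref{th:product} settles this range. Theorems~\ref{th:multilinear} and~\ref{th:channel} go on to remove the restrictions in~\eqref{eq:product}. The broadcast model, in which randomized response is optimal for private bits~\cite{Kairouz14}, differs from ours because it has no hidden shares.

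We state our scheme in the nullspace terms of Vlaski and Sayed~\cite{Vlaski21}. In their decentralized learning algorithm, each agent draws one privacy perturbation and distributes multiples of it whose weighted sum is zero. No coordination is needed, and the centroid is unaffected to first order. Our scheme satisfies this nullspace condition to higher order. Its encoder is a layered polynomial code of the kind developed in~\cite{Cadambe23,Hu25,Hu26}, and clustered evaluation points also appear in~\cite{Jeong21}. We do not claim these devices. Our contributions are the exact error of the construction for every network size and a matching lower bound.

\section{Computation with Higher-Order Homomorphic Perturbations}
Let $f$ be multilinear, meaning affine in each input. Suppose each agent evaluates $f$ itself at perturbed inputs:
\begin{equation}\label{eq:perturbed}
 s_{\ell k}=x_\ell+q_{\ell k},\qquad \psi_k=f(s_{1k},\dots,s_{Mk}).
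\end{equation}
If the weights sum to one, expansion around $x$ gives
\begin{equation}\label{eq:expansion}
 \widehat f=f(x)+\sum_{S\ne\emptyset}\partial_Sf(x)\sum_{k=1}^Kc_k\prod_{\ell\in S}q_{\ell k},
\end{equation}
where $S\subseteq\{1,\dots,M\}$ and $\partial_S$ differentiates once in each input of $S$. The construction in~\cite{Vlaski21} removes the terms with $|S|=1$. We ask for further terms to vanish.

\begin{definition}[\textbf{Homomorphic perturbations of order $n$}]
The perturbations $q_{\ell k}$ are homomorphic of order $n$ for the weights $c_k$ if, almost surely,
\begin{equation}\label{eq:nullspace}
 \sum_{k=1}^Kc_k\prod_{\ell\in S}q_{\ell k}=0\qquad\text{whenever }1\le|S|\le n.
\end{equation}
\end{definition}

Although~\eqref{eq:nullspace} couples different sources, they can satisfy it independently. Source $\ell$ first generates a private estimate $y_\ell$ of $x_\ell$, to be chosen later. It also draws independent masks $u_{\ell0},\dots,u_{\ell,T-1}$, each with Laplace density $\frac12e^{-|u|}$.

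\begin{lemma}[\textbf{Constructing perturbations of order $m-1$}]\label{lem:construction}
Fix $0<h<1/K$, let $z_k=kh$, and define
\begin{align}
 q_\ell(z)&=(1-z^T)(y_\ell-x_\ell)+\sqrt h\,(1-z)\sum_{t=0}^{T-1}u_{\ell t}z^t,\label{eq:q}\\
 q_{\ell k}&=q_\ell(z_k),\qquad c_k=\prod_{k'\ne k}\frac{1-z_{k'}}{z_k-z_{k'}}.\label{eq:c}
\end{align}
Then the weights sum to one, and the perturbations are homomorphic of order $m-1$.
\end{lemma}
\begin{proof}
By Lagrange interpolation, $\sum_kc_kp(z_k)=p(1)$ for every polynomial $p$ of degree below $K$. The choice $p=1$ gives the first claim. For $1\le|S|\le m-1$, the polynomial $\prod_{\ell\in S}q_\ell$ has degree at most $(m-1)T<K$ and vanishes at $1$.
\end{proof}

For $K=2$ and $T=1$, the construction gives $q_{\ell2}=-\frac{1-c_2}{c_2}q_{\ell1}$. This is the rule of~\cite{Vlaski21}, with $c_2$ in the role of the self-weight. For small $h$, all agents receive nearly the same value $y_\ell$, and the correction that cancels $y_\ell-x_\ell$ is carried by the small differences between their shares. Neither the shares nor the weights depend on $f$.

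We call~\eqref{eq:perturbed}, with~\eqref{eq:q}--\eqref{eq:c}, the \emph{homomorphic scheme}. It is also defined for vector inputs, in which case the masks are vectors with independent Laplace entries. Vector inputs are needed only in Theorem~\ref{th:channel}.

\section{Analysis}
\subsection{Modeling Conditions}
\begin{assumption}[\textbf{Independent sources}]\label{as:sources}
The variables $x_1,\dots,x_M,\omega_1,\dots,\omega_M$ are independent. Except in Theorem~\ref{th:channel}, each $x_\ell$ has finite positive variance, and its alphabet $\mathcal X_\ell$ is an interval of $\mathbb R$ or of $\mathbb Z$.
\end{assumption}

\begin{assumption}[\textbf{Second moments}]\label{as:moments}
The outputs $\psi_k$, the noises $r_{\ell k}$ and the estimates $y_\ell$ are square integrable.
\end{assumption}

Both assumptions are in force from here on. A \emph{coalition} is a set $C$ of at most $T$ agents, and its view of source $\ell$ is $s_{\ell C}\triangleq(s_{\ell k})_{k\in C}$. Limits as $h\to0$ are taken with everything else fixed.

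\subsection{Privacy Analysis}
\begin{definition}[\textbf{$\epsilon$-private schemes}]
Let $\epsilon>0$. A randomized function of $x_\ell$, with law $P_x$ on input $x$, is $\epsilon$-private if $P_x(A)\le e^\epsilon P_{x'}(A)$ for all events $A$ and all $x,x'\in\mathcal X_\ell$ with $|x-x'|\le1$. A scheme is $\epsilon$-private if $s_{\ell C}$ is $\epsilon$-private for every source $\ell$ and coalition $C$.
\end{definition}

We use three standard facts~\cite{Dwork14}. Post-processing preserves privacy. The privacy parameters of independently randomized releases add. Finally, if $u$ has independent standard Laplace entries and $\beta$ is a fixed vector, then $u+\beta x_\ell$ is $\|\beta\|_1$-private.

The first step is to show that a coalition learns almost nothing beyond $y_\ell$.

\begin{lemma}[\textbf{View of a coalition}]\label{lem:view}
For every coalition $C$ there are constants $\beta_0,\dots,\beta_{T-1}$ of size $O(h)$ such that, in the homomorphic scheme, $s_{\ell C}$ is a deterministic function of $y_\ell$ and
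\begin{equation}\label{eq:w}
 w_\ell\triangleq\big(u_{\ell t}+h^{-1/2}\beta_tx_\ell\big)_{t=0}^{T-1}.
\end{equation}
In particular, if the inputs are scalar and each $y_\ell$ is $\epsilon'$-private for some $\epsilon'<\epsilon$, then the scheme is $\epsilon$-private for all small $h$.
\end{lemma}
\begin{proof}
We may enlarge $C$ so that $|C|=T$. Let $p(z)=\prod_{k\in C}(z-z_k)$. The polynomial $z^T-p(z)/p(1)$ has degree at most $T$, has coefficients of size $O(h)$, and vanishes at $1$. It therefore equals $(1-z)\sum_{t<T}\beta_tz^t$, with $\beta_t=O(h)$. For $k\in C$ this gives $z_k^T=(1-z_k)\sum_t\beta_tz_k^t$, and hence
\begin{align}
 s_{\ell k}&=(1-z_k^T)y_\ell+z_k^Tx_\ell+\sqrt h\,(1-z_k)\sum_tu_{\ell t}z_k^t\label{eq:shares}\\
 &=(1-z_k^T)y_\ell+\sqrt h\,(1-z_k)\sum_tw_{\ell t}z_k^t.\notag
\end{align}
For scalar inputs, the pair $(y_\ell,w_\ell)$ is $(\epsilon'+O(\sqrt h))$-private by the three facts above.
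\end{proof}

Privacy will enter the error only through the accuracy with which one input can be estimated. For product schemes, this is the quantity $\theta$ in~\eqref{eq:theta}. For general schemes, it is
\begin{equation}\label{eq:thetal}
 \theta_\ell\triangleq\inf\left\{\frac{\E(x_\ell-y)^2}{\Var x_\ell}\ :\ y\text{ is a real-valued }\epsilon\text{-private function of }x_\ell\right\}.
\end{equation}
We call the ratio in~\eqref{eq:thetal} the relative error of $y$. We call $y$ \emph{orthogonal} if $\E(x_\ell-y)=0$ and $\E[(x_\ell-y)y]=0$.

\begin{lemma}[\textbf{Estimating one input}]\label{lem:single}
Let $C$ be a coalition.
\begin{enumerate}
\item[(a)] In an $\epsilon$-private product scheme, every affine function of $s_{\ell C}$ has relative error at least $\theta$. Relative errors arbitrarily close to $\theta$ are attained by orthogonal estimates $a(x_\ell+v)$, with $v$ independent of $x_\ell$ and $0<a<1$, that are $\epsilon'$-private for some $\epsilon'<\epsilon$.
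\item[(b)] In any $\epsilon$-private scheme, every real function of $s_{\ell C}$ has relative error at least $\theta_\ell$. Relative errors arbitrarily close to $\theta_\ell$ are attained by orthogonal estimates that are $\epsilon'$-private for some $\epsilon'<\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The lower bound is the single-input argument of~\cite{Cadambe23}. An affine function of $s_{\ell C}$ has the form $ax_\ell+r$, with $r$ independent of $x_\ell$. If $a\ne0$, then $x_\ell+r/a$ is $\epsilon$-private, so $\Var r\ge a^2\sigma^2(\epsilon)$. This inequality also holds for $a=0$. The mean-square error is thus at least $(1-a)^2\eta+a^2\sigma^2(\epsilon)\ge\eta\theta$.

For the second claim, let $v$ be the optimal symmetric noise at level $\epsilon'$ and take $a=\eta/(\eta+\sigma^2(\epsilon'))$. The estimate is orthogonal and has relative error $1-a$. This tends to $\theta$ as $\epsilon'\uparrow\epsilon$, since~\eqref{eq:staircase} is continuous.

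(b) The lower bound follows by post-processing. For the second claim, start with a nearly optimal $y$ in~\eqref{eq:thetal}. Clip its value to a large interval $[-R,R]$. Next, clip its input to an interval $[a,b]$ whose endpoints lie in $\mathcal X_\ell$ and whose probability is close to one. Both operations preserve $\epsilon$-privacy. By dominated convergence, they can be made to change the error arbitrarily little. Let $P_x$ denote the resulting laws.

Chaining the privacy inequality gives $P_a\ge\kappa P_x$ for all $x$, where $\kappa=e^{-\epsilon\lceil b-a\rceil}$. For $0<\gamma<1$, put $P'_x=(1-\gamma)P_x+\gamma P_a$. If $|x-x'|\le1$, then
\[
 P'_x(A)\le(1-\gamma)e^\epsilon P_{x'}(A)+\gamma P_a(A)
 \le\frac{(1-\gamma)e^\epsilon+\gamma\kappa}{(1-\gamma)+\gamma\kappa}\,P'_{x'}(A).
\]
The factor on the right is strictly less than $e^\epsilon$. The mixing adds at most $\gamma\E(|x_\ell|+R)^2$ to the mean-square error. Finally, replace the output by the conditional mean of $x_\ell$ given that output. This post-processing makes the estimate orthogonal and does not increase its error.
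\end{proof}

\subsection{Performance Analysis}
For scalar inputs, let $\chi_\ell=(x_\ell-\E x_\ell)/\sqrt{\Var x_\ell}$. Every multilinear $f$ has an expansion
\begin{equation}\label{eq:fourier}
 f(x)=\sum_S\alpha_S\prod_{\ell\in S}\chi_\ell.
\end{equation}
For $p\in[0,1]^M$, define
\begin{equation}
 \tau_S(p)\triangleq\sum_{B\subseteq S,\ |B|\ge m}\ \prod_{\ell\in B}p_\ell\prod_{\ell\in S\setminus B}(1-p_\ell).
\end{equation}
This is the probability of at least $m$ successes in independent trials with success probabilities $(p_\ell)_{\ell\in S}$. We first compute the error of the homomorphic scheme.

\begin{lemma}[\textbf{Error of the centroid}]\label{lem:centroid}
Let $f$ be affine in each of its scalar or vector inputs. Expand $f(x)=\sum_Bf_B$ around $y$, where $f_B$ is the derivative $\partial_Bf(y)$ applied to $(x_\ell-y_\ell)_{\ell\in B}$. In the homomorphic scheme,
\begin{equation}\label{eq:limit}
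 f(x)-\widehat f\ \longrightarrow\ \sum_{|B|\ge m}f_B\qquad\text{in }L^2\text{ as }h\to0.
\end{equation}
If the inputs are scalar and each $y_\ell$ is orthogonal with relative error $p_\ell$, then the error tends to $\sum_S\alpha_S^2\tau_S(p)$.
\end{lemma}
\begin{proof}
Write
\[
 F(z)\triangleq f\big(x_1+q_1(z),\dots,x_M+q_M(z)\big)=\sum_{n=0}^{MT}F_nz^n,\qquad \mu_n\triangleq\sum_kc_kz_k^n .
\]
Then $\widehat f=\sum_n\mu_nF_n$. Since $q_\ell(1)=0$, we also have $f(x)=F(1)=\sum_nF_n$.

The number $\mu_n$ is the value at $z=1$ of the remainder of $z^n$ modulo $\prod_k(z-kh)$. It equals $1$ for $n<K$. For $n\ge K$, it is a polynomial in $h$ that vanishes at $h=0$. Therefore
\[
 f(x)-\widehat f=\sum_{n\ge K}(1-\mu_n)F_n,\qquad\text{with }\mu_n\to0\text{ in every term}.
\]
Each $F_n$ is a polynomial in $\sqrt h$. Its coefficients are sums of products with at most one square-integrable factor from each source, so they lie in $L^2$ by independence. At $h=0$ we have $F(z)=f(y+z^T(x-y))=\sum_Bz^{T|B|}f_B$. Since $T|B|\ge K$ exactly when $|B|\ge m$, this proves~\eqref{eq:limit}.

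For the last claim, split $\chi_\ell=\bar y_\ell+\bar e_\ell$, where $\bar e_\ell=(x_\ell-y_\ell)/\sqrt{\Var x_\ell}$. The variables $1,\bar y_\ell,\bar e_\ell$ are orthogonal, with second moments $1,1-p_\ell,p_\ell$. The limit in~\eqref{eq:limit} equals
\[
 \sum_S\alpha_S\sum_{B\subseteq S,\ |B|\ge m}\ \prod_{\ell\in B}\bar e_\ell\prod_{\ell\in S\setminus B}\bar y_\ell .
\]
Its terms are mutually orthogonal by independence, and their second moments sum to $\sum_S\alpha_S^2\tau_S(p)$.
\end{proof}

We turn to the lower bound. Partition the agents into coalitions $C_1,\dots,C_m$. The contribution of $C_j$ to the centroid vanishes if we project any one source onto what $C_j$ cannot estimate. Assigning a fixed source to each coalition gives a relative error of at least $\theta^m$ for the product when $m\le M$. This matches~\eqref{eq:main} only for $m=M$.

To recover the remaining terms, we make the assignment adaptively, as in a sequence of projective measurements. Each source in turn is split into the part the current coalition can estimate and the part it cannot. On the first branch we keep the same coalition, and on the second we move to the next one.

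Formally, let $H_1,\dots,H_M$ be Hilbert spaces. Let $U_{\ell j}\subseteq H_\ell$ be closed subspaces for $1\le j\le m$, and let $Q_{\ell j}$ be the orthogonal projection onto $U_{\ell j}^\perp$. For $B\subseteq\{1,\dots,M\}$, define
\begin{equation}\label{eq:projections}
 j_\ell(B)\triangleq\min\big\{m,\ 1+|B\cap\{1,\dots,\ell-1\}|\big\},\qquad
 \Pi_B\triangleq\bigotimes_{\ell=1}^M
 \begin{cases}Q_{\ell,j_\ell(B)},&\ell\in B,\\ I-Q_{\ell,j_\ell(B)},&\ell\notin B.\end{cases}
\end{equation}

\begin{lemma}[\textbf{Sequential projections}]\label{lem:sequential}
For all $\phi\in\bigotimes_\ell H_\ell$ and $\widehat\phi\in\sum_{j=1}^m\bigotimes_\ell U_{\ell j}$,
\begin{equation}\label{eq:bessel}
 \|\phi-\widehat\phi\|^2\ge\sum_{|B|\ge m}\|\Pi_B\phi\|^2 .
\end{equation}
If $\phi=\bigotimes_\ell\phi_\ell$, where $\|\phi_\ell\|=1$ and $\|Q_{\ell j}\phi_\ell\|^2\ge p_\ell$ for all $\ell,j$, then the right side is at least $\tau_{\{1,\dots,M\}}(p)$.
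\end{lemma}
\begin{proof}
Each $\Pi_B$ is an orthogonal projection. Let $B\ne B'$, and let $\ell$ be the least index that belongs to exactly one of them. Then $j_\ell(B)=j_\ell(B')$, so the $\ell$-th factors of $\Pi_B$ and $\Pi_{B'}$ are complementary projections. Hence $\Pi_B\Pi_{B'}=0$. This step does not require $Q_{\ell j}$ and $Q_{\ell j'}$ to commute.

Now let $|B|\ge m$ and $1\le j\le m$. If $\ell$ is the $j$-th smallest element of $B$, then the $\ell$-th factor of $\Pi_B$ is $Q_{\ell j}$, which annihilates $U_{\ell j}$. Thus $\Pi_B$ annihilates the $j$-th summand of $\widehat\phi$ for every $j$, and $\Pi_B\widehat\phi=0$. Bessel's inequality, applied to $\phi-\widehat\phi$, gives~\eqref{eq:bessel}.

For the last claim, take independent uniform variables $\xi_1,\dots,\xi_M$ on $[0,1]$. Build a random set $\mathcal B$ by visiting $\ell=1,\dots,M$ in order and including $\ell$ when $\xi_\ell\le\|Q_{\ell,j_\ell(\mathcal B)}\phi_\ell\|^2$. This is well defined because $j_\ell(\mathcal B)$ depends only on earlier decisions. Since $\|(I-Q_{\ell j})\phi_\ell\|^2=1-\|Q_{\ell j}\phi_\ell\|^2$, we have $\Pr\{\mathcal B=B\}=\|\Pi_B\phi\|^2$. Moreover, $\mathcal B\supseteq\{\ell:\xi_\ell\le p_\ell\}$. It follows that $\Pr\{|\mathcal B|\ge m\}\ge\tau_{\{1,\dots,M\}}(p)$.
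\end{proof}

In the next two proofs, $H_\ell$ is the space of square-integrable functions of $(x_\ell,\omega_\ell)$. By Assumption~\ref{as:sources}, the space $\bigotimes_\ell H_\ell$ consists of the square-integrable functions of all sources, and the tensor product of random variables is their ordinary product.

\begin{theorem}[\textbf{Optimal error of private multiplication}]\label{th:product}
For all $M\ge1$, $K>T\ge1$ and $\epsilon>0$, the infimum of the error over $\epsilon$-private product schemes is
\[
 \eta^M\Pr\big\{\Bin(M,\theta)\ge\lceil K/T\rceil\big\}.
\]
The infimum is the same if all gains $a_{\ell k}$ are required to equal one.
\end{theorem}
\begin{proof}
Let $U_{\ell j}$ be the span of $1$ and $\{s_{\ell k}:k\in C_j\}$. For $k\in C_j$ we have $\psi_k\in\bigotimes_\ell U_{\ell j}$, so $\widehat f\in\sum_j\bigotimes_\ell U_{\ell j}$. Lemma~\ref{lem:single}(a) gives $\|Q_{\ell j}\chi_\ell\|^2\ge\theta$. Since $f(x)=\eta^{M/2}\prod_\ell\chi_\ell$, the lower bound follows from Lemma~\ref{lem:sequential}.

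For the upper bound, run the homomorphic scheme with the estimates $y_\ell=a(x_\ell+v_\ell)$ of Lemma~\ref{lem:single}(a). By~\eqref{eq:shares}, this is a product scheme with positive gains $a+(1-a)z_k^T$. Dividing each share by its gain and rescaling $c_k$ gives unit gains, with the same centroid and the same privacy. The scheme is $\epsilon$-private for small $h$ by Lemma~\ref{lem:view}. By Lemma~\ref{lem:centroid}, its error tends to $\eta^M\Pr\{\Bin(M,1-a)\ge m\}$ as $h\to0$. Now let $1-a\to\theta$.
\end{proof}

Perfect privacy and accuracy require $MT+1$ agents. For long products, the theorem identifies the fraction of this number that differential privacy requires.

\begin{corollary}[\textbf{Threshold for the network size}]
Fix $\epsilon$ and $\eta$, and let $M\to\infty$ with $K/(MT)\to\lambda$. The optimal error of product schemes, divided by $\eta^M$, tends to $1$ if $\lambda<\theta$ and to $0$ if $\lambda>\theta$.
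\end{corollary}
\begin{proof}
We have $m/M\to\lambda$, while $\Bin(M,\theta)/M\to\theta$ in probability.
\end{proof}

We now allow arbitrary encoders, shares of any dimension, and arbitrary local functions $g_k$. This freedom helps only through better estimates of the individual inputs.

\begin{theorem}[\textbf{Optimal error for multilinear functions}]\label{th:multilinear}
For $f$ as in~\eqref{eq:fourier}, the infimum of the error over all $\epsilon$-private schemes~\eqref{eq:share}--\eqref{eq:combine} is
\begin{equation}
 \sum_S\alpha_S^2\,\tau_S(\theta_1,\dots,\theta_M).
\end{equation}
It is approached by the homomorphic scheme.
\end{theorem}
\begin{proof}
For the upper bound, use the estimates of Lemma~\ref{lem:single}(b) in Lemmas~\ref{lem:view} and~\ref{lem:centroid}, and note that $\tau_S$ is continuous.

For the lower bound, let $U_{\ell j}$ consist of all square-integrable functions of $s_{\ell C_j}$. Then $\widehat f\in\sum_j\bigotimes_\ell U_{\ell j}$, and $\|Q_{\ell j}\chi_\ell\|^2\ge\theta_\ell$ by Lemma~\ref{lem:single}(b). Let $E_\ell$ be the projection of $H_\ell$ onto the constants. Let $D_S$ be the tensor product with factor $I-E_\ell$ for $\ell\in S$ and factor $E_\ell$ otherwise. These are the projections of the Hoeffding decomposition~\cite{Hoeffding48}. They are mutually orthogonal and sum to the identity, so
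\[
 \E(f(x)-\widehat f)^2=\sum_S\Big\|\alpha_S\prod_{\ell\in S}\chi_\ell-D_S\widehat f\Big\|^2 .
\]
Each $U_{\ell j}$ contains the constants and is therefore preserved by $I-E_\ell$. Hence $D_S\widehat f$, which depends only on the sources in $S$, belongs to $\sum_j\bigotimes_{\ell\in S}U_{\ell j}$. If $|S|\ge m$ and $\alpha_S\ne0$, Lemma~\ref{lem:sequential} applied to these sources bounds the term for $S$ from below by $\alpha_S^2\tau_S(\theta_1,\dots,\theta_M)$. For all other $S$, this bound is zero and holds trivially.
\end{proof}

\begin{corollary}[\textbf{Functions of private bits}]
Let $x$ be uniform on $\{0,1\}^M$, and let $f:\{0,1\}^M\to\mathbb R$ have Fourier coefficients $\alpha_S$. The infimum of the error over all $\epsilon$-private schemes is
\[
 \sum_S\alpha_S^2\,\Pr\Big\{\Bin\big(|S|,\,1/\cosh^{2}(\epsilon/2)\big)\ge\lceil K/T\rceil\Big\}.
\]
\end{corollary}
\begin{proof}
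Every function on $\{0,1\}^M$ is multilinear. Given an $\epsilon$-private release, the posterior odds of a uniform bit lie in $[e^{-\epsilon},e^\epsilon]$. Its posterior variance is thus at least $e^\epsilon/(1+e^\epsilon)^2$, with equality for randomized response. Dividing by the prior variance $1/4$ gives $\theta_\ell=1/\cosh^2(\epsilon/2)$.
\end{proof}

On larger alphabets, the method still gives an exact answer for every function if the permitted leakage is specified by a channel. Let each $\mathcal X_\ell$ be finite, and let $W_\ell$ be a stochastic matrix from $\mathcal X_\ell$ to a finite set. We say that a scheme \emph{leaks at most} $(W_\ell)$ if, for every $\ell$ and every coalition $C$, the channel from $x_\ell$ to $s_{\ell C}$ equals $W_\ell$ followed by a randomized post-processing. Different coalitions need not see the same realization of $W_\ell$. The next result shows that they gain nothing from seeing different ones.

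\begin{theorem}[\textbf{Optimal error under prescribed leakage}]\label{th:channel}
Suppose each $W_\ell$ has linearly independent rows. Let $o=(o_1,\dots,o_M)$ be obtained by passing each $x_\ell$ independently through $W_\ell$. For every $f:\prod_\ell\mathcal X_\ell\to\mathbb R$, the infimum of the error over schemes that leak at most $(W_\ell)$ is
\begin{equation}\label{eq:channel}
 \min_{(\varphi_S)}\ \E\Big(f(x)-\sum_{|S|<m}\varphi_S(x_S,o)\Big)^2,
\end{equation}
where $x_S=(x_\ell)_{\ell\in S}$ and the $\varphi_S$ are arbitrary real functions.
\end{theorem}
\begin{proof}
Represent the symbols of $\mathcal X_\ell$ by standard basis vectors, so that $f$ extends to a function that is linear in each input. Take $y_\ell=\E[x_\ell\mid o_\ell]$, and define $f_B$ as in Lemma~\ref{lem:centroid}. Then $f_B$ is a function of $(x_B,o)$. For $\ell\in B$, it has conditional mean zero given $o$ and all inputs other than $x_\ell$. Consequently, the $f_B$ are mutually orthogonal, and those with $|B|\ge m$ are orthogonal to every $\varphi_S$ with $|S|<m$. Thus~\eqref{eq:channel} equals $\sum_{|B|\ge m}\E f_B^2$.

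Let $\Sigma_\ell=\E\Cov(x_\ell\mid o_\ell)$ and $\Lambda_\ell=\E[y_\ell y_\ell^{\mathsf T}]$, and let $\mathbf f$ be the vector of values of $f$. By independence,
\begin{equation}\label{eq:gram}
 \E f_B^2=\mathbf f^{\mathsf T}\Big(\bigotimes_\ell G_{\ell,B}\Big)\mathbf f,\qquad
 G_{\ell,B}=\begin{cases}\Sigma_\ell,&\ell\in B,\\ \Lambda_\ell,&\ell\notin B.\end{cases}
\end{equation}

\emph{Lower bound.} For each $\ell$ and $j$, the leakage condition provides a Markov chain $x_\ell\to o_{\ell j}\to s_{\ell C_j}$ whose first step is $W_\ell$. Adjoin $o_{\ell j}$ to source $\ell$ by drawing it from its conditional law given $(x_\ell,s_{\ell C_j})$, and enlarge $H_\ell$ accordingly. The sources remain independent. Let $U_{\ell j}$ consist of the square-integrable functions of $(o_{\ell j},s_{\ell C_j})$, so that $\widehat f\in\sum_j\bigotimes_\ell U_{\ell j}$.

By the Markov property, $(I-Q_{\ell j})x_\ell=\E[x_\ell\mid o_{\ell j}]$ entrywise. The second-moment matrices of $Q_{\ell j}x_\ell$ and $(I-Q_{\ell j})x_\ell$ are therefore $\Sigma_\ell$ and $\Lambda_\ell$, for every $j$. Hence $\|\Pi_Bf(x)\|^2$ is also given by~\eqref{eq:gram}, and~\eqref{eq:bessel} yields the lower bound.

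\emph{Upper bound.} We drop the index $\ell$. Let $N$ be the channel that replaces its input by a uniform symbol with probability $\gamma>0$ and keeps it otherwise. All entries of $N$ are positive. Run the homomorphic scheme with $y=\E[x\mid o']$, where $o'$ is the output of $W'=WN$. By Lemma~\ref{lem:centroid}, the error tends as $h\to0$ to the value of~\eqref{eq:channel} for the channels $W'$. The matrices in~\eqref{eq:gram} depend continuously on the channel, so this value tends to the one for $W$ as $\gamma\to0$.

It remains to check the leakage for fixed $\gamma$ and small $h$. By Lemma~\ref{lem:view}, a coalition sees a function of $(o',w)$. Let $\pi$ be the joint density of the Laplace masks. Given $x$, the variable $w$ is independent of $o'$ and has density $\pi(w)(1+\zeta_x(w))$, where $\sup|\zeta_x|=O(\sqrt h)$ and $\int\pi\zeta_x=0$. Choose $W^+$ with $WW^+=I$, and set
\[
 \widetilde N(o;o',w)=\pi(w)\Big(N(o,o')+\sum_{x}W^+(o,x)W'(x,o')\zeta_x(w)\Big).
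\]
This is nonnegative for small $h$ and has total mass one in $(o',w)$. Also,
\[
 \sum_oW(x,o)\widetilde N(o;o',w)=W'(x,o')\,\pi(w)(1+\zeta_x(w)).
\]
Thus $(o',w)$ is a post-processing of $W$, as required.
\end{proof}

\section{Numerical Results}
Table~\ref{tab:error} evaluates~\eqref{eq:main} for ten inputs and coalitions of two agents. The entries are computed from the formula and involve no simulation. Earlier results determine the optimum in this example only for $K\ge19$. Giving every agent the same noisy inputs has relative error $0.893$, whatever the value of $K$. Eleven agents are necessary and sufficient for a relative error below one percent, whereas perfectly private exact multiplication needs twenty-one.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
Agents $K$ & 3--4 & 5--6 & 7--8 & 9--10 & 11--12 & 19--20 & $\ge21$\\
\midrule
Optimal error$/\eta^M$ & 0.624 & 0.322 & 0.121 & 0.0328 & 0.00637 & $1.02\times10^{-7}$ & 0\\
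\bottomrule
\end{tabular}
\caption{Optimal relative error of product schemes for $M=10$, $T=2$ and $\theta=1/5$.}\label{tab:error}
\end{table}

\section{Conclusion}
We have determined the optimal error of one-round differentially private multiplication for every number of inputs, agents and colluders. Locally generated perturbations can be cancelled in the centroid to order $\lceil K/T\rceil-1$, and sequential projections show that the remaining error is unavoidable. The same construction is optimal among nonlinear schemes for every multilinear function.

The results concern independent sources, a linear combination step, and privacy against the agents. As in the original problem, the computed value is not itself required to be private. The optimum is approached as $h\to0$, where the weights grow like $h^{-(K-1)}$. We have not determined the optimal error at a fixed numerical precision.

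\end{document}
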